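\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\amb}{\mathcal{C}}
\newcommand{\start}{t_{\mathcal{S}}}
\newcommand{\Head}{W_{\mathrm{Head}}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\op}{\mathsf{L}}
\newcommand{\cl}{\mathsf{R}}

\title{Balanced attention needs only one hidden layer:\\ a short proof of the perfect balance theorem\\ for bounded Dyck grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perfect balance theorem of Wen, Li, Liu and Risteski identifies the attention patterns with which a two-layer Transformer can predict a bounded Dyck language optimally at every length. Its necessity half is a brief pumping argument. Most of the work is in the sufficiency half, whose original proof decodes the entire stack with a 6-layer MLP of width $O(k^2D^2)$ and relies on five auxiliary lemmas; here $k$ is the number of bracket types and $D$ is the depth bound. We give a proof that uses no lemmas. If the value vectors grow geometrically with depth, then LayerNorm itself returns the top of the stack, and the MLP can be written in one line. This MLP has one hidden layer of width $4k$, which is independent of $D$ and optimal up to a factor of four.
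\end{abstract}

\section{Introduction}

Attention patterns are often used as evidence for the algorithm that a Transformer runs. Languages of balanced brackets offer a clean test of this practice, since the natural algorithm is known: keep a stack and look at its top. Attention that imitates this algorithm has been both observed \citep{ebrahimi} and constructed \citep{yao}.

The main theorem of \citet[Theorem~1]{wen} shows that no such imitation is required. When the first layer reports only the type and depth of each bracket, the second-layer attention patterns compatible with optimal prediction are characterized by a \emph{balance condition}, which even uniform attention meets. To prove that balance suffices, Wen et al.\ choose values for which matched brackets cancel, and store every unmatched bracket in a direction of its own. An MLP then identifies the last token, reconstructs each level of the stack, indexes into the result, and branches to the correct distribution. They remark that this construction can probably be improved. We ask:
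\begin{enumerate}
\item[(Q1)] Can the theorem be proved without reconstructing the stack?
\item[(Q2)] How large must the MLP be when the attention pattern is prescribed?
\end{enumerate}

\paragraph{Our contributions.}
One construction answers both questions.
\begin{itemize}
\item A \textbf{short proof of perfect balance} (Theorem~\ref{thm:main}). An open bracket of type $i$ at depth $h$ receives the value $M^hb_i$, where the $b_i$ are orthonormal and $M$ is large. After cancellation the top of the stack dominates, so there is nothing to reconstruct or index.
\item A \textbf{closed-form MLP} with 2 layers and width $4k$ (Equation~\eqref{eq:g}), in place of 6 layers and width $O(k^2D^2)$. Width at least $k$ is necessary.
\end{itemize}
The simplification lies in the sufficiency half. For necessity we keep the pumping argument of Wen et al., which we give in full with explicit words. The same words yield a finite-length version (Theorem~\ref{thm:approx}). Their separate result on pruning random Transformers is not treated here.

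\subsection{Related Work}

The closest work is \citet{wen}, which contains the only earlier proof of the theorem that we know of. The model, the balance condition, the pumping argument and the idea of cancelling matched brackets through the value matrix are all theirs. Our proof dispenses with their lemmas on subspace selection, interpolation, locating a nonzero coordinate, indexing, and switching between networks.

\citet{yao} and \citet{hayakawa} construct Dyck generators of width $O(\log k)$ in other architectures. They design the attention so that it selects the relevant bracket. These constructions do not apply to our problem, in which an arbitrary balanced pattern is given in advance.

Storing a stack as a geometric sum and reading its top with a saturated linear unit is a classical device for recurrent networks \citep{siegelmann}; a version with one coordinate per stack symbol appears in \citet{yang}. \citet{yin} compute such a sum by attention, using positional encodings. We place the geometric weights in the values, index them by depth, and let LayerNorm remove the unknown scale. Switching off a ReLU with a large negative input is folklore. That value norms matter alongside attention weights was stressed empirically by \citet{kobayashi}.

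\section{Setup and notation}
\label{sec:setup}

We work in the setting of \citet{wen}. Fix integers $k,D\ge1$ and a number $q\in(0,1)$.

\paragraph{Dyck languages.}
The alphabet is $[2k]$. The letters $\op_i=2i-1$ and $\cl_i=2i$ are the open and closed brackets of type $i\in[k]$. A \emph{valid prefix} is a prefix of a well-nested word of nesting depth at most $D$. Its unmatched open brackets form its \emph{stack}. The size of the stack is its \emph{depth}, and the type of the last unmatched bracket is its \emph{top}.

The \emph{token} $\tau_{t,d}$ is the letter $t$ together with the depth $d$ reached after reading it. Every input begins with a starting token $\start$. Exactly $2kD+1$ tokens can occur, namely $\start$ and
\[
o_{i,h}=\tau_{2i-1,h},\qquad c_{i,h}=\tau_{2i,h-1}\qquad(i\in[k],\ h\in[D]).
\]
Each pair of matching brackets has the form $(o_{i,h},c_{i,h})$.

\begin{definition}[Dyck distribution]
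After a valid prefix $p$, the next letter has the following law $\pi(p)\in\R^{2k}$. At depth $0$ it is uniform on the open brackets. At depth $D$ with top $i$ it is the point mass on $\cl_i$. At any other depth with top $i$ it is the law $\pi_i$ that gives mass $q/k$ to each open bracket and mass $1-q$ to $\cl_i$.
\end{definition}

Call the $k(D-1)$ tokens of
\[
\amb=\{\tau_{2j,d}: j\in[k],\ 1\le d\le D-1\}
\]
\emph{ambiguous}. If $p$ ends in an ambiguous token and has top $i$, then $\pi(p)=\pi_i$. Any other last token $y$ either has depth $0$ or is itself the last unmatched bracket. It therefore determines $\pi(p)$, which we then write as $\pi(y)$.

\paragraph{Training objective.}
A model $\T$ maps valid prefixes to $\R^{2k}$. Its mean squared next-token loss on sequences of length $N$ equals a term independent of $\T$ plus
\[
\frac1N\sum_{|p|<N}\mathbb{P}(p)\,\|\T(p)-\pi(p)\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm and every valid prefix has $\mathbb{P}(p)>0$. So $\T$ attains the least possible loss for every $N$ if and only if $\T(p)=\pi(p)$ for all valid $p$. We call such a model \emph{optimal}.

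\paragraph{Transformer architecture.}
A layer maps a matrix $X$, with one column in $\R^m$ per position, to
\[
g\Big(\mathrm{LN}\big(W_VX\,\sigma((W_KX)^\top W_QX)\big)+X\Big).
\]
Here $\sigma$ is the causally masked column-wise softmax, whose output is the \emph{attention pattern}. The feed-forward network $g$ is continuous and acts on each column. LayerNorm has normalizing constant $0$: it applies the orthogonal projection $\mathcal{P}_\bot$ onto $\one^\perp$ and then the map $u\mapsto\widehat u=u/\|u\|$. We set $\widehat 0=0$, as in \citet[Appendix~C.2]{wen}. The prediction is a matrix $\Head$ applied to the last column of the last layer. A \emph{2-layer MLP of width $w$} is an affine map, followed by $w$ ReLU units, followed by an affine map.

\section{Theoretical Analyses}

We study two-layer Transformers under the following assumption of Wen et al.

\begin{assumption}[Minimal First Layer]
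\label{as:min}
At a position holding the token $x$, the first layer outputs an embedding $e(x)\in\R^m$ that depends on $x$ alone. These embeddings are treated as parameters.
\end{assumption}

From now on $W_K,W_Q,W_V$ and $g$ belong to the second layer. Put
\[
\alpha(x,y)=\exp\big(e(x)^\top W_K^\top W_Q\,e(y)\big)>0,
\qquad v(x)=\mathcal{P}_\bot W_V\,e(x).
\]
LayerNorm cancels the softmax denominator. Hence, for a prefix $p$ with last token $y$,
\begin{equation}
\label{eq:model}
\T(p)=\Head\, g\big(e(y)+\widehat{A(p)}\big),
\qquad A(p)=\sum_{x}\alpha(x,y)\,v(x),
\end{equation}
where $x$ runs over $\start$ and the tokens of $p$, with multiplicity.

\subsection{Perfect Balance Condition: LayerNorm Reads the Top of the Stack}

\begin{definition}[Balance condition; \citealp{wen}]
The Transformer is \emph{balanced} if, for all $i\in[k]$, $h\in[D]$ and $y,y'\in\amb$,
\[
\big(e(o_{i,h})-e(c_{i,h})\big)^\top W_K^\top W_Q\big(e(y)-e(y')\big)=0 .
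\]
Equivalently, there are numbers $\rho_{i,h}>0$ such that
\begin{equation}
\label{eq:balance}
\alpha(o_{i,h},y)=\rho_{i,h}\,\alpha(c_{i,h},y)\qquad\text{for all }y\in\amb .
\end{equation}
\end{definition}

\begin{theorem}[Perfect Balance]
\label{thm:main}
Let $\T$ be a two-layer Transformer satisfying Assumption~\ref{as:min}.
\begin{itemize}
\item \emph{Necessity.} Suppose that $k\ge2$ and $v(o_{i,h})\ne0$ for all $i\in[k]$ and $h\in[D]$. If $\T$ is optimal, then it is balanced.
\item \emph{Sufficiency.} If $\T$ is balanced, then there is an optimal Transformer with the same second-layer attention pattern on every valid prefix, whose $2kD+1$ embeddings are linearly independent, and in which $g$ is a 2-layer MLP of width $4k$. If the embeddings of $\T$ are already linearly independent, then $e$, $W_K$ and $W_Q$ can all be kept unchanged.
\end{itemize}
\end{theorem}

\noindent\textit{Remark}: This contains Theorem~1 of \citet{wen}, whose construction has embeddings that are independent at each depth and a 6-layer MLP of width $O(k^2D^2)$. To obtain exactly six layers, insert identity layers after the hidden layer, whose activations are nonnegative. Appendix~\ref{app:hyp} compares the hypotheses in detail.

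\begin{proof}[Proof of necessity]
Fix $i\in[k]$, $h\in[D]$ and $y=\tau_{2j,d}\in\amb$. One matched pair $(o_{i,h},c_{i,h})$ contributes
\begin{equation}
\label{eq:S}
S=\alpha(o_{i,h},y)\,v(o_{i,h})+\alpha(c_{i,h},y)\,v(c_{i,h})
\end{equation}
to the sum in \eqref{eq:model}. For $n\ge0$ and $a\in\{1,2\}$, define the words
\begin{equation}
\label{eq:words}
w_n=\op_1^{\,h-1}(\op_i\cl_i)^n\,\cl_1^{\,h-1},\qquad s_a=\op_a^{\,d}\,\op_j\cl_j .
\end{equation}
The prefix $w_ns_a$ is valid, ends in $y$ and has top $a$. Moreover $A(w_ns_a)=A(w_0s_a)+nS$. If $S\ne0$, optimality and the continuity of $g$ give
\[
\pi_a=\lim_{n\to\infty}\T(w_ns_a)=\Head\, g\big(e(y)+\widehat S\,\big)\qquad(a=1,2),
\]
which contradicts $\pi_1\ne\pi_2$. Thus $S=0$. Comparing the norms of its two terms gives \eqref{eq:balance} with $\rho_{i,h}=\|v(c_{i,h})\|/\|v(o_{i,h})\|$.
\end{proof}

\begin{proof}[Proof of sufficiency]
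We may assume that the embeddings are linearly independent, so that $m\ge2kD+1$. Otherwise, let $E$ be the matrix that has them as columns, replace them by the standard basis of $\R^{2kD+1}$, and replace $W_K,W_Q$ by $W_KE,W_QE$. This leaves $\alpha$ unchanged. We take $\Head$ to be the identity on $\R^{2k}$.

\smallskip\noindent\textbf{Choosing the directions.}
Let $\Lambda:\R^m\to\R^{2k}$ be the linear map with
\[
\Lambda e(y)=\pi(y)\quad(y\notin\amb),\qquad \Lambda e(y)=0\quad(y\in\amb),
\]
that vanishes on the orthogonal complement of the embeddings. If $D=1$, then $\amb$ is empty, and $W_V=0$, $g(u)=\ReLU(\Lambda u)$ is optimal. So let $D\ge2$. Each $\pi(y)$ is constant on the open brackets, so $\Lambda$ has rank at most $k+1$. Since
\[
m-(k+1)-1-|\amb|\ \ge\ kD-1\ \ge\ k,
\]
there are orthonormal $b_1,\dots,b_k\in\ker\Lambda$ orthogonal to $\one$ and to every $e(y)$ with $y\in\amb$.

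\smallskip\noindent\textbf{Constructing the values.}
For $M>0$, use independence to choose $W_V$ with
\[
W_Ve(o_{i,h})=M^hb_i,\qquad W_Ve(c_{i,h})=-\rho_{i,h}M^hb_i,\qquad W_Ve(\start)=0 .
\]
These vectors are fixed by $\mathcal{P}_\bot$. Suppose that $p$ ends in $y\in\amb$ and that its stack has types $i_1,\dots,i_d$ from bottom to top. By \eqref{eq:balance} every matched pair cancels, leaving
\[
A(p)=\sum_{h=1}^{d}\alpha(o_{i_h,h},y)\,M^h\,b_{i_h}.
\]
As $M\to\infty$ the last term dominates, so $\widehat{A(p)}\to b_{i_d}$. There are only finitely many tuples $(y,i_1,\dots,i_d)$. We can therefore fix one $M$ such that, for all such $p$ of all lengths,
\begin{equation}
\label{eq:top}
\big\|\widehat{A(p)}-b_{i_d}\big\|\le\tfrac13 .
\end{equation}

\smallskip\noindent\textbf{Constructing the MLP.}
Let $\clip(t)=\ReLU(t)-\ReLU(t-1)$, which is $0$ for $t\le0$ and $1$ for $t\ge1$. With $B=2+3\max_y\|e(y)\|$, set
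\begin{equation}
\label{eq:g}
g(u)=\ReLU(\Lambda u)+\sum_{i=1}^{k}\clip\big(3\,b_i^\top u-1-B\,\one^\top\Lambda u\big)\,\pi_i .
\end{equation}
This is a 2-layer MLP of width $2k+2k$. Let $p$ be a valid prefix with last token $y$, and put $u=e(y)+\widehat{A(p)}$. All values lie in $\ker\Lambda$, so $\Lambda u=\Lambda e(y)$.
\begin{itemize}
\item If $y\notin\amb$, then $\Lambda u=\pi(p)$ is a probability vector. Each argument of $\clip$ is at most $3(\|e(y)\|+1)-1-B\le0$. Hence $g(u)=\pi(p)$.
\item If $y\in\amb$, then $\Lambda u=0$ and $b_i^\top u=b_i^\top\widehat{A(p)}$. By \eqref{eq:top}, this number is at least $2/3$ for $i=i_d$ and at most $1/3$ for all other $i$. Hence $g(u)=\pi_{i_d}=\pi(p)$.\qedhere
\end{itemize}
\end{proof}

\noindent\textit{Remark}: The width is optimal up to a factor of four. The law at depth $0$ and the $k$ laws at depth $D$ are affinely independent. The output of a plain MLP is an affine function of its last hidden layer, so that layer needs at least $k$ units. The price of our construction is that the value norms grow exponentially with depth, which the original construction avoids. Neither version of the theorem asserts a bound on the weights.

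\subsection{Approximate Balance Condition From the Same Words}

If the model is accurate only up to length $N$, the pumping in \eqref{eq:words} must stop at $n$ of order $N$. The conclusion $S=0$ then weakens to a bound of order $1/N$, as in \citet[Theorem~2]{wen}. We state this in terms of the error on each prefix, which is what their proof extracts from a small loss.

\begin{theorem}[Approximate Balance]
\label{thm:approx}
Under Assumption~\ref{as:min}, let $k\ge2$ and $N>8D$, and let $\Head\circ g$ be $\gamma$-Lipschitz. Suppose that $\|\T(p)-\pi(p)\|\le\eta$ for all valid $p$ of length less than $N$, where $\delta:=\sqrt2(1-q)-2\eta>0$. Let $s_1,s_2$ be any valid prefixes of length at most $D+1$ that end in the same $y\in\amb$ and have different tops, and put $P=\max_a\|A(s_a)\|$. Then for all $i\in[k]$ and $h\in[D]$, the vector $S$ in \eqref{eq:S} satisfies
\[
\|S\|\le\frac{32\gamma}{\delta N}\,P .
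\]
\end{theorem}

The quantity $P_{d,j}$ of Wen et al.\ is $P$ for one particular pair $s_1,s_2$. The proof, in Appendix~\ref{app:approx}, avoids their summation over depths and the factor $D$ that it costs.

\section{Conclusion}

The perfect balance theorem follows from two limits of a normalized sum. Repeating a matched pair many times shows that its contribution must vanish. Scaling the values steeply with depth shows that, once matched pairs vanish, the top of the stack is all that remains visible. For fixed independent embeddings, the MLP \eqref{eq:g} is the same for every balanced attention pattern, and only the value matrix changes. The selection of the last unmatched bracket can thus reside entirely in the values, where a plot of the attention does not reveal it.

\appendix

\section{Omitted Proofs in Section 3}

\subsection{Proof of Theorem~\ref{thm:approx}}
\label{app:approx}

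\begin{proof}
Let $n=\lfloor(N-3D)/2\rfloor\ge N/4$ and $r\in\{0,n\}$. With $w_r$ as in \eqref{eq:words}, the prefixes $w_rs_1$ and $w_rs_2$ have length at most $2n+3D-1<N$. Put $u=A(w_rs_1)$ and $u'=A(w_rs_2)$, so that $\|u-u'\|=\|A(s_1)-A(s_2)\|\le2P$. The two true laws are at distance $\sqrt2(1-q)$, so the two predictions are at distance at least $\delta$. Hence $\|\widehat u-\widehat{u'}\|\ge\delta/\gamma$, and
\[
\frac{\delta}{\gamma}\|u\|\le\|u\|\,\big\|\widehat u-\widehat{u'}\big\|
=\big\|u-u'+(\|u'\|-\|u\|)\,\widehat{u'}\big\|\le2\|u-u'\|\le4P .
\]
Using this for both values of $r$ gives $n\|S\|=\|A(w_ns_1)-A(w_0s_1)\|\le8\gamma P/\delta$.
\end{proof}

\subsection{Discussion on the Hypotheses}
\label{app:hyp}

Nothing here is used in the proofs above. We record how Theorem~\ref{thm:main} matches the printed statement of \citet{wen}.

\paragraph{Linear independence.}
Wen et al.\ assert sufficiency for a construction in which, at each depth, the bracket embeddings and $e(\start)$ are linearly independent. Their proof starts from embeddings that are jointly independent over all depths. Theorem~\ref{thm:main} covers both the existence statement and arbitrary jointly independent embeddings.

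One cannot keep arbitrary embeddings that are independent only depth by depth. Take $k=2$, $D=3$ and $W_K=0$. Let $e(\tau_{t,d})$ concatenate the one-hot codes of $t$ and $d$, and give $\start$ a coordinate of its own. This model is balanced, and its embeddings are independent at each depth. The prefixes \verb|([()| and \verb|[(()| have the same last token and the same sum of embeddings, so they receive the same prediction for every $W_V$, $g$ and $\Head$. Their tops differ.

\paragraph{At least two bracket types.}
The condition $k\ge2$ is implicit in the original necessity proof, and it cannot be dropped. Let $k=1$ and $D\ge3$, and take independent embeddings. The last token now always determines the law, so there is a linear map $\Lambda:\R^m\to\R^2$ with $\Lambda e(y)=\pi(y)$ for all $y$. Give every token the same nonzero value in $\ker\Lambda\cap\one^\perp$. Then $g(u)=\ReLU(\Lambda u)$ is optimal for all $W_K,W_Q$, including unbalanced ones.

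\paragraph{Index ranges.}
The original nonvanishing hypothesis is printed with $t\in[k]$, but the remark following it and its proof apply it to all brackets. We need it only for open brackets. A closed bracket of depth $D$ never occurs, so the loss cannot constrain its embedding. We omit these symbols, as does the index set in \citet[Appendix~C.1]{wen}. They may be given fresh coordinates in the construction.

\paragraph{Optimality and continuity.}
The original necessity proof also uses the continuity of $g$, and treats minimizing the loss as exact prediction. The sufficiency half, applied with $W_K=0$, confirms that exact prediction is attainable. So the minimizers of the loss over all models \eqref{eq:model}, for every $N$, are precisely the models that we call optimal.

\end{document}
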